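# With Positive Lower Probabilities, All Maximal Control Laws of the Imprecise Dirichlet Model Learn Regular Markov Decision Processes at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Summary.** Troffaes proposed to learn and control a Markov decision process by describing its dynamics with an imprecise Dirichlet model and accepting every control law that is maximal for a partial preference order. We determine how such laws perform on the true system, for finite processes with stationary gains and a long horizon $N$. For a fixed set of priors, all maximal laws have sublinear regret, for all gains and all systems with positive transition probabilities, if and only if the prior lower transition probabilities are positive. Under this condition, every maximal law attains the Burnetas–Katehakis lower bound on regret, including its constant, on every *regular* system. Regularity means positive transition probabilities and the absence of two explicit kinds of ties. If the prior lower probability $\varepsilon_N$ shrinks with the horizon, regret $N^{o(1)}$ on regular systems is guaranteed exactly when $\varepsilon_N=N^{-o(1)}$.

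## 1 Introduction

When the transition probabilities of a Markov decision process are unknown, one can give them a prior and update it [16, 19], or one can work with a set of candidates [7, 19]. The first approach is exposed to a wrong prior, and the second does not learn. Troffaes [20] combined the two through the imprecise Dirichlet model [22]. One control law is preferred to another if its expected gain is larger uniformly over a set of priors, and all undominated, or *maximal*, laws are accepted. Building on [6], he showed that maximal laws obey the principle of optimality, provided that every transition has positive prior lower probability. He also expected incomparability between laws to fade as the horizon grows.

This leaves open whether a maximal law actually learns to control the true system. There are reasons for doubt. Maximality is a weak requirement, which accepts even the law that is best under the most pessimistic evaluation. Moreover, it concerns averages over priors, and such optimality need not carry over to a fixed system [12].

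The benchmark for learning is the logarithmic lower bound on regret of Lai and Robbins [14], extended to Markov decision processes by Burnetas and Katehakis [4]. It is attained by laws designed for the purpose [3, 4], and for bandits also by index rules of Bayesian inspiration [1, 9, 13]. Less has been published on laws defined by an exact optimality criterion. For a single prior, the one-armed bandit is treated in [5]. Lattimore [15] proves logarithmic regret of the Bayes law for two Gaussian arms, without the sharp constant. For sets of priors, [11] studies the existence and computation of minimax laws. We know of no earlier regret bound for the whole set of maximal laws.

Our main result is that, on regular systems, the positivity condition of [20] makes *every* maximal law attain the lower bound of [4]. All maximal laws even use each inferior control asymptotically the same number of times. Without the condition, a maximal law can have linear regret.

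A maximal law is not given by a Bellman equation, and the prior that justifies it may change with the history and with the competitor. We therefore construct competitors that are better under all priors at once. The main one replaces superfluous experiments by invented outcomes, drawn with the lower probabilities of the imprecise Dirichlet model.

Section 2 defines the model, and Section 3 states the results. Section 4 collects estimates. Section 5 turns the principle of optimality into a first regret bound. Sections 6 and 7 show that maximal laws explore enough and that excess exploration is dominated. Section 8 derives the optimal constant, and Section 9 concludes.

## 2 Imprecise Dirichlet Decision Processes

Let $X$, $U$ and $Y$ be finite sets of states, controls and outcomes, with $|U|,|Y|\ge2$. A fixed map from $Y$ onto $X$ assigns a state to each outcome, and functions of the state are applied to outcomes through this map. The setting of [20] is $Y=X$. A single state gives a bandit problem.

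A *pair* is an element $f=(x_f,u)$ of $F=X\times U$, and we put $d=|F||Y|$. A *system* $q$ has one probability vector $q_f$ on $Y$, called a *row*, for each pair. It is *positive* if all $q_{fy}>0$. Using the pair $f$ produces an outcome $y$ with probability $q_{fy}$, yields a gain $g(f,y)\in[0,1]$, and leads to the state of $y$. The last state $x$ yields a further gain $g_*(x)\in[0,1]$.

A *law* chooses each control as a deterministic function of the history. A *stationary rule* is a map $\sigma:X\to U$. We write $V(\pi,q)$ for the expected total gain of the law $\pi$ in the system $q$ from a given initial state. The horizon is $N$.

Fix $s>0$ and a non-empty set $T$ of positive systems. Each $\theta\in T$ defines a prior $\Pi_\theta$, under which the rows are independent and $q_f$ is Dirichlet with parameter $s\theta_f$.

*Data* $z$ consist of outcome counts $n_{fy}$, with totals $n_f$ and frequencies $\hat p_{fy}=n_{fy}/n_f$. Given $z$, the predictive probability that $f$ produces $y$ is

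$$\frac{s\theta_{fy}+n_{fy}}{s+n_f}\ \ge\ \frac{n_{fy}}{s+n_f}.\tag{1}$$

**Definition 1** ([20, 21]). An $N$-step law $\pi$ is *maximal* if no law $\rho$ satisfies

$$\inf_{\theta\in T}\int\big(V(\rho,q)-V(\pi,q)\big)\,\Pi_\theta(dq)>0 .\tag{2}$$

The positivity condition of [20] amounts to

$$\varepsilon:=\inf_{\theta\in T}\min_{f,y}\theta_{fy}>0 .\tag{3}$$

We use the principle of optimality of [20] in the following form.

**Lemma 1.** *Assume (3). Let $\pi$ be maximal, let $h$ be a history that $\pi$ can produce, and let $\rho$ be the continuation of $\pi$ after $h$. Then every law $\rho'$ for the remaining steps satisfies*

$$\inf_{\theta\in T}\int\big(V(\rho',q)-V(\rho,q)\big)\,\Pi_\theta(dq\mid h)\le0 .$$

*Proof.* Under every prior, $h$ has probability at least $(s\varepsilon/(s+N))^N$. If the infimum were positive, replacing $\rho$ by $\rho'$ after $h$ would give (2). ∎

## 3 The Regret of Maximal Laws

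For a positive system $q$, the average-gain optimality equation has a unique solution $\gamma(q)\in[0,1]$, $b_q:X\to\mathbb R$ with $\min b_q=0$ [18, Chap. 8]. The equation says that the *gaps*

$$\Delta_f(q)=\gamma(q)+b_q(x_f)-\sum_yq_{fy}\big(g(f,y)+b_q(y)\big)$$

are non-negative and that each state has a control with gap zero. We call such a control *optimal*.

Put $\psi_q=1+b_q-g_*\ge0$. The *loss* of an $L$-step law that uses the pairs $f_0,\dots,f_{L-1}$ is

$$\mathcal L(\rho,q)=\mathbb E_q\Big[\sum_{t<L}\Delta_{f_t}(q)+\psi_q(x_L)\Big]=L\gamma(q)+b_q(x_0)+1-V(\rho,q).\tag{4}$$

The second equality follows by telescoping. Thus comparing gains is the same as comparing losses.

Let $p$ be the true system, assumed positive, and let $n_f(t)$ count the uses of $f$ before time $t$. By (4), the *regret* satisfies

$$R_N(\pi,p):=\max_\rho V(\rho,p)-V(\pi,p)=\sum_f\Delta_f(p)\,\mathbb E_p\,n_f(N)+O(1).\tag{5}$$

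For a pair $f$ and a probability vector $v$ on $Y$, put

$$a_f(v)=\sum_yv_y\big(g(f,y)+b_p(y)\big)-\gamma(p)-b_p(x_f),$$

$$K_f(u)=\inf\{\mathrm{KL}(p_f\|v):a_f(v)\ge u\},\qquad K_f=K_f(0).$$

Here KL is the Kullback–Leibler divergence, $\inf\emptyset=\infty$, and $1/\infty=0$.

**Definition 2.** A positive system $p$ is *regular* if each state has exactly one optimal control, and $\max_va_f(v)\ne0$ for each pair with $\Delta_f(p)>0$. Such a pair is *critical* if this maximum is positive, and *non-critical* otherwise.

For any positive $p$, regularity fails only for gains $g$ in a finite union of hyperplanes. Every Bernoulli bandit with means in $(0,1)$ and a unique best arm is regular.

**Theorem 1 (Optimal Learning).** *Fix $s$ and $T$, assume (3), and let $p$ be regular. Then for every pair with $\Delta_f(p)>0$,*

$$\lim_{N\to\infty}\ \max_{\pi\text{ maximal}}\ \mathbb E_p\left|\frac{n_f(N)}{\log N}-\frac1{K_f}\right|=0 .$$

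*Consequently, uniformly over the maximal laws,*

$$R_N(\pi,p)=\Big(\sum_{f:\,\Delta_f(p)>0}\frac{\Delta_f(p)}{K_f}+o(1)\Big)\log N .\tag{6}$$

The constant in (6) is that of [4]. It cannot be improved by laws that have regret $N^{o(1)}$ at every positive system with unique optimal controls (see the end of Sect. 6).

A law that maximises the lower or the upper expected gain is maximal. So is a law that minimises the upper expected regret, and so is a Bayes law for any mixture of the $\Pi_\theta$. Theorem 1 covers all of them.

The next result needs no regularity and shows the dependence on $\varepsilon$.

**Theorem 2.** *Let $p$ be positive. There is a constant $C$, independent of $T$ and of $N\ge2$, such that under (3) every maximal law satisfies*

$$R_N(\pi,p)\le C\varepsilon^{-d}\sqrt N\log^{3/2}N .$$

*If each state has only one optimal control under $p$, then $R_N(\pi,p)\le C\varepsilon^{-d}\log^3N$.*

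**Theorem 3 (Limits of Prior Ignorance).**

1. *If (3) fails, there are gains, a regular system, and a stationary rule that is maximal for every horizon and has regret of order $N$.*
2. *Suppose that at horizon $N$ we use $T_N=\{\theta:\theta_{fy}\ge\varepsilon_N\text{ for all }f,y\}$, where $0<\varepsilon_N\le1/|Y|$. The largest regret of a maximal law is at most $N^{o(1)}$, for all gains and all regular systems, if and only if $\log(1/\varepsilon_N)=o(\log N)$.*

*Proof of Theorem 3, given Theorem 2.* Sufficiency in part 2 is immediate. One example gives the other claims.

Fix $(f,y)$ and a stationary rule $\sigma$ that does not use $f$. Give gain $1/2$ to the pairs of $\sigma$, gain $1$ to the outcome $y$ of $f$, and gain $0$ to everything else. An $L$-step law that uses $f$ a random number $M$ of times satisfies

$$V(\rho,q)\le L/2+(q_{fy}-1/2)\,\mathbb E_qM,\tag{7}$$

whereas $\sigma$ earns $L/2$.

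Let all rows of $p$ equal one positive vector whose $y$-entry is $1/2+\iota$, with $0<\iota<1/2$. The states are then independent and identically distributed. We have $\gamma(p)>1/2$, and up to a constant $b_p$ is $\iota$ times the indicator of $x_f$. It follows that $p$ is regular, and that each visit to $x_f$ without using $f$ has gap at least $\iota$.

If (3) fails, choose $(f,y)$ with $\inf_T\theta_{fy}=0$. By (7), every law has prior expected gain at most $N/2+N\theta_{fy}$. So $\sigma$ is maximal, and its regret is linear.

Next suppose that $\varepsilon_N\le N^{-\kappa}$ for infinitely many $N$, with $0<\kappa<1$. For such $N$, let $\pi$ be a Bayes law for some $\theta\in T_N$ with $\theta_{fy}=\varepsilon_N$. Put $k=\lceil(1-\kappa)\log_2N\rceil+5$.

After $k$ outcomes of $f$, all different from $y$, the posterior mean of $q_{fy}$ is at most $\varepsilon_N$. The posterior probability of $q_{fy}>1/2$ is at most $2^{1-k}\varepsilon_N/(1-k\varepsilon_N)$, which is at most $1/(8N)$ for large $N$. By (7), a continuation that begins with $f$ is then worse than $\sigma$. So $\pi$ never uses $f$ again.

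For small $\iota$, the first $k$ outcomes of $f$ avoid $y$ with $p$-probability $(1/2-\iota)^k\ge cN^{-1+\kappa/2}$. The state $x_f$ is visited at least $cN$ times, except with exponentially small probability. Hence the regret is at least of order $N^{\kappa/2}$. ∎

The preference order matters too. Under the interval order of [7], a law is rejected only if another law's lower expected gain exceeds its upper expected gain. Take a two-armed Bernoulli bandit, and let $T$ contain all $\theta$ with entries at least $\varepsilon$, where $\varepsilon\le1/3$. Always playing the first arm has upper expected gain $(1-\varepsilon)N$, while no law has lower expected gain above $2\varepsilon N$. So the interval order accepts a law that never learns.

## 4 Gaps and Posterior Estimates

From now on we assume (3), take $N$ large, and write $\Lambda=\log N$. All systems are positive, $|\cdot|$ is the maximum norm, and $p_{\min}$ is the smallest entry of $p$. Constants $c,C>0$ may change from line to line. Neither they nor the $o(1)$ terms depend on $\theta$, the law or the data. A quantity is *negligible* if it is $O(\Lambda^{-k})$ for every $k$.

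We realise $\mathbb P_q$ by giving each pair an infinite list of independent outcomes, which are read in order.

Fix a stationary rule $\sigma$, and let $S$ be its set of pairs. Let $\gamma^\sigma(q)$ and $b^\sigma_q$ solve the optimality equation when only the pairs in $S$ are available. Put

$$A_f(q)=\sum_yq_{fy}\big(g(f,y)+b_q^\sigma(y)\big)-\gamma^\sigma(q)-b_q^\sigma(x_f),$$

$$\alpha(q)=\max_fA_f(q),\qquad D(q)=\max_{f\in S,\,y}1/q_{fy}.$$

The function $A_f$ vanishes for $f\in S$. In general it depends only on row $f$ and the rows in $S$, and it is Lipschitz on sets where $D$ is bounded.

**Lemma 2.** *We have $b_q\le D$ and $\Delta_f\le2D$. Moreover,*

$$|\Delta_f+A_f|\le2D\alpha\quad\text{for all }f,\qquad\max_{f\in S}\Delta_f\ge\alpha/(2D).$$

*Proof.* At a state where $b_q=0$, the pair in $S$ has non-negative gap, so $\max b_q/D\le\gamma\le1$. This gives the first two bounds.

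Put $\Gamma=\gamma-\gamma^\sigma$ and $w=b_q-b_q^\sigma$. Then

$$\Delta_f+A_f=\Gamma+w(x_f)-\sum_yq_{fy}w(y).$$

At a maximiser of $w$, an optimal pair gives $\Gamma\le\alpha$, and the pair in $S$ has gap at least $\Gamma$. At a minimiser of $w$, the pair in $S$ gives $\max w-\min w\le D\Gamma$. Hence $|\Delta_f+A_f|\le2D\Gamma$ for all $f$, and in particular $\alpha\le2D\Gamma$. ∎

The bound on $b_q$ and uniqueness show that the gaps are continuous in $q$. By (4), an $L$-step law has loss at most $L+D+1$.

We build competitors from two operations. To *jump* to a state is to apply $\sigma$, at least once, until that state is reached, and to forget the outcomes seen. To *sample* $f$ is to jump to $x_f$ and use $f$.

The *cost* of a sequence of steps is its expected sum of gaps. A jump has expected length at most $D$ and, by Lemma 2, cost at most $2D^2\min(1,\alpha)$. A sample costs at most $3D^2$.

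The first expression in (4) also defines the loss of a procedure of random length. If that length is at least $L$, cutting the procedure off after $L$ steps raises its loss by at most $D+1$.

**Lemma 3.** *Consider one row with $n$ observations and frequencies $\hat p$.*

1. *For every Borel set $\mathcal V$ of probability vectors,*
$$\Pi_\theta(\mathcal V)\,e^{-n\sup_{\mathcal V}\mathrm{KL}(\hat p\|\cdot)}\le\Pi_\theta(\mathcal V\mid z)\le C(n+1)^Ce^{-n\inf_{\mathcal V}\mathrm{KL}(\hat p\|\cdot)} .$$
2. *Fix $r>0$. The predictive probability that further observations ever move the frequencies by more than $r$ is at most $Ce^{-cn}$.*
3. *If each outcome has been seen at least $\max(8,\,p_{\min}n/2)$ times, the posterior mean of each $q_{fy}^{-4}$ is bounded by a constant that does not depend on $\varepsilon$.*

*Proof.* 1. The posterior is proportional to $e^{-n\mathrm{KL}(\hat p\|v)}\Pi_\theta(dv)$, and the normalising constant is at most one. For a lower bound on it, consider the vectors $v=(n\hat p+w)/(n+1)$, where $w$ is a probability vector with entries at least $1/(2|Y|)$. They satisfy $n\mathrm{KL}(\hat p\|v)\le1$ and have prior mass at least $c(n+1)^{-C}$.

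2. By part 1 and Pinsker's inequality, the row is within $r/2$ of $\hat p$ except with probability $Ce^{-cn}$. Given such a row, Hoeffding's inequality bounds the probability of a move by more than $r$ after $k$ further observations by $2|Y|e^{-(n+k)r^2/2}$. Sum over $k$.

3. A Beta$(a,b)$ variable with $a>4$ has inverse fourth moment $\prod_{i=1}^4(a+b-i)/(a-i)$. ∎

## 5 From the Principle of Optimality to Regret

In this section no constant depends on $T$ or $\varepsilon$. Fix $0<\lambda\le p_{\min}/2$ and put $B_0=\{q:|q-p|\le\lambda\}$. For a row with $n$ observations and frequencies $\hat p$, define the ratio

$$\sup_\theta\int e^{-n\mathrm{KL}(\hat p\|v)}\,\Pi_\theta(dv)\Big/\int_{|v-p_f|\le\lambda}e^{-n\mathrm{KL}(\hat p\|v)}\,dv .\tag{8}$$

The supremum is over all positive $\theta$, and $dv$ is the uniform probability on the simplex.

Let $W(h)$ be the product of these ratios over the rows at the history $h$. Let $W\ge1$ be the product over the rows of their suprema along the outcome lists. Then $W(h)\le W$ along every trajectory. Bounds like the following are familiar from the analysis of Thompson sampling [1].

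**Lemma 4.** *With $\beta=\lambda/2$, we have $\mathbb E_pW^{1+\beta}<\infty$.*

*Proof.* By independence it suffices to treat one row. On the domain of the denominator, $\mathrm{KL}(\hat p\|\cdot)$ is Lipschitz, uniformly in $\hat p$.

Suppose $|\hat p-p_f|\le\lambda/2$. Integrating over the ball of radius $\lambda/(2n+2)$ around $\hat p$ shows that the denominator is at least $c(n+1)^{-|Y|}$. The prior densities are uniformly bounded on its domain. So the numerator is at most $C$ times the denominator plus $e^{-n\lambda^2/2}$, and the ratio is bounded.

Otherwise put $k=\mathrm{KL}(\hat p\|p_f)\ge\lambda^2/2$, and centre the same ball at $(1-\beta)p_f+\beta\hat p$. By convexity, the ratio is at most $C(n+1)^{|Y|}e^{(1-\beta)nk}$. The frequencies $\hat p$ have probability at most $e^{-nk}$. They therefore contribute at most $C(n+1)^Ce^{-\beta^2nk}$ to the moment, which is summable over $\hat p$ and $n$. ∎

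The next lemma passes from posterior bounds to a bound under $p$. It allows a different prior at every history. Its iteration step is that of Khas'minskii's lemma [10].

**Lemma 5.** *Fix a law and mark some of the histories it can produce. Let $M_h$ count the marked histories on the trajectory from $h$ onwards, including $h$. Let $H\ge1$ and $J\in[1,\infty]$. Suppose that for each marked $h$ some $\theta\in T$ satisfies*

$$\int_{B_0}\mathbb E_q[\min(M_h,J)\mid h]\ \Pi_\theta(dq\mid h)\le H .$$

*Then for $t\ge2$, with $\mathbb P_p$-probability at least $1-C/t^2$, either $C\varepsilon^{-d}HW>J$ or at most $C\varepsilon^{-d}HW\log t$ marked histories occur before time $t$.*

*Proof.* Let $Q$ be the uniform mixture of the $\mathbb P_q$ over $q\in B_0$. The prior densities are at least $c\varepsilon^d$ on $B_0$. Hence

$$Q(dq\mid h)\le C_0\varepsilon^{-d}W(h)\,\Pi_\theta(dq\mid h)$$

for a constant $C_0$. Fix $w\ge1$, put $k=\lceil2C_0\varepsilon^{-d}Hw\rceil$, and suppose $k\le J$. By Markov's inequality, $Q(M_h\ge k\mid h)\le1/2$ at every marked $h$ with $W(h)\le w$. By iteration, more than $jk$ such histories occur with $Q$-probability at most $2^{-j}$.

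If $|q-p|\le\lambda/t$, then $\mathbb P_q\ge\mathbb P_p/2$ on histories of length $t$. So $\mathbb P_p\le Ct^dQ$ on these histories. Take $j=\lceil(d+3)\log_2t\rceil$ and a union bound over the powers of two $w\le2t$. If $W\le t$, use the one in $[W,2W)$. If $W>t$, the claim is trivial. ∎

To obtain posterior bounds, we compare a law with a competitor that first tests a guess about the system.

**Lemma 6.** *Fix a system $p^\circ$, a set $I$ of pairs and $\lambda>0$. Put $B^\circ=\{q:|q_f-p^\circ_f|\le\lambda\text{ for }f\in I\}$. Let $\rho$ and $\xi$ be $L$-step laws with $L\le N$. Suppose that $\xi$ has loss at most $H$ from every state whenever $|q_f-p_f^\circ|\le3\lambda$ for all $f\in I$.*

*Consider the procedure that samples each $f\in I$ exactly $\lceil\Lambda^2\rceil$ times. If all observed frequencies are within $2\lambda$ of $p^\circ$, it runs $\xi$. Otherwise it jumps to the initial state and runs $\rho$. Its loss is at most*

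$$\mathcal L(\rho,q)\,\mathbf 1\{q\notin B^\circ\}+H+C\Lambda^2D(q)^2 .$$

*Proof.* Sampling and jumping cost at most $C\Lambda^2D^2$. By Hoeffding's inequality, $\rho$ is run with probability at most $1/N$ if $q\in B^\circ$. Likewise, $\xi$ is run with probability at most $1/N$ if some row in $I$ is farther than $3\lambda$ from $p^\circ$. Either law has loss at most $N+D+1$. ∎

Let $Z$ count the steps that use a pair with $\Delta_f(p)>0$. By (5), the following proposition proves Theorem 2.

**Proposition 1.** *For every positive $p$ there is $\beta>0$ such that every maximal law satisfies*

$$(\mathbb E_pZ^{1+\beta})^{1/(1+\beta)}\le C\varepsilon^{-d}\sqrt N\Lambda^{3/2}.$$

*If each state has only one optimal control, the bound is $C\varepsilon^{-d}\Lambda^3$.*

*Proof.* Choose $\lambda\le p_{\min}/6$ such that the positive gaps of $p$ stay above some $c>0$ on $\{|q-p|\le3\lambda\}$. If the optimal controls are unique, they remain optimal on this set. They then form a law $\xi$ with loss at most $H=C$.

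In general, let $\xi$ be UCRL2. With probability at least $1-1/N$, its regret over $L$ steps is at most $C\sqrt{L\log(LN)}$, where $C$ depends only on the diameter and the numbers of states and controls [8, Theorem 2]. We apply it with the last pair and outcome as the state, so that gains are functions of the state. The diameter is bounded on our set, so we can take $H=C\sqrt{N\Lambda}$.

Call a history $h$ *connected* if each state has a control whose counts satisfy the hypothesis of Lemma 3(3). Let $\sigma_h$ be a stationary rule made of such controls. Let $t_0$ be the first time from which all histories are connected.

Under $p$, each step leads to any given state with probability at least $p_{\min}$. By Azuma's inequality, each state has a control used at least $ct$ times by time $t$, except with probability $Ce^{-ct}$. Hoeffding's inequality for the outcome lists and a union bound now give $\mathbb P_p(t_0>t)\le Ce^{-ct}$.

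Mark the connected histories at which $\pi$ uses a pair with $\Delta_f(p)>0$. At a marked $h$, apply Lemma 6 to the continuation $\rho$, with $p^\circ=p$, $I=F$, and jumps made by $\sigma_h$. Cut the procedure off at the horizon. By Lemmas 1 and 3(3), some $\theta\in T$ satisfies

$$\int_{B_0}\mathcal L(\rho,q)\,\Pi_\theta(dq\mid h)\le H+C\Lambda^2 .$$

On $B_0$ we have $\mathcal L(\rho,q)\ge c\,\mathbb E_q[M_h\mid h]$. Lemma 5, with $J=\infty$ and $t=N$, gives

$$Z\le t_0+C\varepsilon^{-d}(H+\Lambda^2)\Lambda W$$

except with probability $C/N^2$. Since $Z\le N$, Lemma 4 completes the proof. ∎

## 6 Maximal Laws Explore Enough

From now on $T$ is fixed and $p$ is regular. Let $\sigma$ be its optimal stationary rule, and let $I$ consist of $S$ and the critical pairs. Jumps use $\sigma$ unless stated otherwise. Put

$$D_0=2/p_{\min},\qquad m=\lceil\Lambda^{1/4}\rceil,\qquad t_1=\lceil e^{\sqrt\Lambda}\rceil .$$

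By regularity, there are $0<r_0\le p_{\min}/2$ and $c_0>0$ with the following property. If the rows in $S$ are within $r_0$ of $p$, then $D\le D_0$, and $A_f\le-c_0$ holds for every non-critical $f$ and for every critical $f$ with $|q_f-p_f|\le r_0$. Put

$$B=\{q:|q_f-p_f|\le r_0\text{ for all }f\in I\}.$$

On $B$ we have $\alpha=0$ and $\Delta_f=-A_f$. So on $B$ jumps cost nothing, and pairs outside $S$ have gap at least $c_0$.

For critical $f$, the function $K_f(\cdot)$ is convex, finite near $0$, zero at $-\Delta_f(p)$, and positive beyond that point. It is therefore continuous and strictly increasing near $0$. Let $\sigma^f$ be the rule obtained from $\sigma$ by using $f$ at $x_f$.

Fix $\delta\in(0,1/2)$, and put $\nu_f=\lceil(1-\delta)\Lambda/K_f\rceil$ for critical $f$.

**Lemma 7.** *For each critical $f$ there are a system $p^f$, differing from $p$ only in row $f$, and $\lambda_f>0$ with the following property. If the rows of $q$ in $I$ are within $3\lambda_f$ of $p^f$, then:*

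1. *$D(q)\le D_0$, the pairs of $\sigma^f$ have gap zero, and all other pairs have gap at least $c$;*
2. *$\mathrm{KL}(v\|q_f)<(1+\delta/2)K_f$ whenever $|v-p_f|\le\lambda_f$.*

*Proof.* Choose $0<u<c_0/(8D_0)$ with $K_f(u)<(1+\delta/2)K_f$. Let row $f$ of $p^f$ attain $K_f(u)$. This row is positive, and $a_f$ takes the value $u$ there.

For small $\lambda_f$, part 2 holds, $D\le D_0$, $A_f\in[u/2,2u]$, and all other pairs $f'\notin S$ have $A_{f'}\le-c_0$. By Lemma 2, those other pairs have gap at least $c_0/2$. So $\sigma$ is optimal at every state other than $x_f$. By Lemma 2 again, its pair at $x_f$ has gap at least $u/(4D_0)$. Hence $f$ is optimal. ∎

Let $B_f$ be the set of systems whose rows in $I$ are within $\lambda_f$ of $p^f$.

Put $c_1=1/(16D_0)$. If $D(q)\le D_0$, then for any law run for $t$ steps,

$$\mathbb P_q\big(f\text{ is used at most }c_1t\text{ times and at most }c_1t\text{ steps deviate from }\sigma^f\big)\le Ce^{-ct}.\tag{9}$$

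Indeed, on this event at least $(1-2c_1)t$ steps use a pair in $S$. Each of them leads to $x_f$ with probability at least $1/D_0$, yet $x_f$ is reached at most $2c_1t+1$ times. Azuma's inequality gives (9).

**Proposition 2.** *For every maximal law, the following hold except with negligible $\mathbb P_p$-probability:*

- *$n_f(t_1)\ge\Lambda^{20}$ for all $f\in S$;*
- *$n_f(t_1)\ge m$ and $n_f(\lfloor N/4\rfloor)\ge\nu_f$ for all critical $f$.*

*Proof.* Except with negligible probability, each state is visited at least $ct_1$ times before $t_1$, and $Z\le\sqrt{t_1}$ by Proposition 1. This gives the first claim.

Let $f$ be critical and $k\le c_1t$. Proposition 1 applies to $p^f$, which has unique optimal controls. Together with (9) it gives $\mathbb P_{p^f}(n_f(t)<k)\le C\Lambda^3/t$.

This event depends on the list of $f$ only through its first $k$ entries. Under $p$, their log-likelihood ratio is at most $k(1+\delta/2)K_f$, except with probability $e^{-ck}$. Hence

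$$\mathbb P_p(n_f(t)<k)\le e^{-ck}+C\Lambda^3e^{k(1+\delta/2)K_f}/t .$$

This is negligible both for $(t,k)=(t_1,m)$ and for $(t,k)=(\lfloor N/4\rfloor,\nu_f)$. ∎

The last step is the change of measure of [4, 14]. For $k=\nu_f$ it still works with $N^{o(1)}$ in place of $\Lambda^3$. This proves the optimality of the constant asserted after Theorem 1.

## 7 Excess Exploration Is Dominated

Fix a pair $e\notin S$ and $\eta>0$, and put $\nu^+=(1/K_e+\eta)\Lambda$. We show that, once the data are accurate and $e$ has been used $\nu^+$ times, further use of $e$ can be improved upon under all priors at once. The competitor depends on $p$, which Lemma 1 allows.

Put $C_1=200|F|D_0^2/r_0^2$, and choose constants in this order.

- Choose $a\in(0,c_0]$ such that $(1/K_e+\eta)K_e(-a)>1$ if $e$ is critical. Put $a'=a/(16D_0^2)$.
- Choose the constant $\delta<1/9$ of Sect. 6 so small that $sC_1\delta/\eta\le a/16$ and that, for every critical $f$,
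$$(1-\delta)K_f(a')>K_f,\qquad7\delta<r_0^2/(64K_f).$$
- Choose $a''\in(0,c_0]$ such that $(1-\delta)K_f(-a'')>(1-2\delta)K_f$ for every critical $f$.
- Choose $r>0$ with $r\le r_0/16$ and $r\le\lambda_f/4$ for every critical $f$, and small enough for Lemma 8 below.

**Definition 3.** Data are *mature* if $n_f\ge\Lambda^{20}$ for $f\in S$, $n_f\ge m$ for critical $f$, $n_e\ge\nu^+$, and $|\hat p_f-p_f|\le r$ for $f\in I\cup\{e\}$. They are *saturated* if the same holds with $2r$ in place of $r$, and also $n_f\ge\nu_f$ for all critical $f$.

For data of either kind, Lemma 3 and the Cauchy–Schwarz inequality show that

$$\int D^4\,d\Pi_\theta(\cdot\mid z)\le C,\qquad\int_{B^c}D^2\,d\Pi_\theta(\cdot\mid z)\ \text{ is negligible.}\tag{10}$$

Among the systems whose rows in $S$ are within $r_0$ of $p$, define

$$G^-=\{A_f\le a'\text{ for all }f\ne e\},\qquad G=G^-\cap\{A_e\le-a\},$$

$$G_0=\{A_f\le-a''\text{ for all }f\notin S\}.$$

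All three sets contain $B$, and $G^-$ does not constrain row $e$. By Lemma 2, on $G$ we have $\Delta_e\ge a/2$, while a jump costs at most $a/8$.

**Lemma 8.** *If $r$ is small enough, every posterior $\mu$ given saturated data satisfies*

$$\mu(G^c)\le N^{-1-c},\qquad\mu(G_0^c)\le N^{-1+2\delta},\qquad\mu\big(\max_{f\in I}|q_f-p_f|>r_0/4\big)\le N^{-7\delta}.$$

*Proof.* By Lemma 3, the rows in $S$ are within $3r$ of $p$, except with probability $N^{-3}$. In that case the non-critical pairs have $A_f\le-c_0$, and $|A_f(q)-a_f(q_f)|\le Cr$ for all $f$, with $C$ independent of $r$.

By compactness and lower semicontinuity of KL,

$$\liminf_{r\to0}\ \inf\{\mathrm{KL}(v'\|v):|v'-p_f|\le2r,\ a_f(v)\ge u-Cr\}\ge K_f(u).$$

So for critical $f$, any fixed $K'<K_f(u)$ and small $r$, Lemma 3 gives $\mu(A_f\ge u)\le N^{-3}+Ce^{-n_fK'}$. The first bound follows by taking $u=-a$ for $e$ and $u=a'$ for the other critical pairs. The second follows by taking $u=-a''$.

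In the third event, some row in $I$ is at least $r_0/8$ away from its frequencies. Its divergence from them is then at least $r_0^2/32$, and critical pairs have $n_f\ge\Lambda/(2K_f)$. Lemma 3 and the choice of $\delta$ give the bound. ∎

Our competitor will sometimes have to stop imitating the given law. It then follows an *exit law* $\xi$, defined as follows.

The exit law samples each critical pair $\lceil64\delta\Lambda/r_0^2\rceil$ times. If all these new frequencies are within $r_0/2$ of $p$, it applies $\sigma$ from then on. Otherwise it enters a second stage and samples every pair $\lceil N^{6\delta}\rceil$ times. Among the systems whose rows in $S$ are within $r_0$ of $p$, it picks one, $\tilde p$, that is closest to the new frequencies up to $1/N$. It then applies an optimal stationary rule of $\tilde p$.

Let $\Xi(q)$ be the largest cost of $N$ steps of $\xi$ over all initial states.

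**Lemma 9.** *For saturated data, $\int_G(\Xi(q)-C_1\delta\Lambda)^+\,\mu(dq)=o(1)$.*

*Proof.* On $G$ the first sampling stage costs at most $C_1\delta\Lambda$. Its frequencies are within $r_0/4$ of $q$, except with probability $CN^{-8\delta}$.

On $G\cap G_0$ the rule $\sigma$ costs nothing. By Lemma 8, the second stage has overall probability at most $CN^{-7\delta}$. Its samples cost at most $CN^{6\delta}$. It selects $\sigma$ except with probability $C\exp(-cN^{6\delta})$, because all $A_f(\tilde p)$ with $f\notin S$ are negative when $\tilde p$ is close to $q$. So this set contributes $o(1)$.

On $G\setminus G_0$, some critical row is farther than $r_0$ from $p$. The first stage therefore selects $\sigma$ with probability at most $CN^{-8\delta}$.

For the second stage, evaluate the optimality equation of $\tilde p$ under $q$, using $b_{\tilde p}\le D_0$. This shows that $\gamma(q)\le\gamma(\tilde p)+C|\tilde p-q|$, and that the selected rule earns at least $t(\gamma(\tilde p)-C|\tilde p-q|)-D_0$ in $t$ steps. Its cost is thus at most $CN|\tilde p-q|+C$.

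Since $\mathbb E_q|\tilde p-q|\le CN^{-3\delta}$ and $\delta<1/9$, the total cost after the first stage is at most $CN^{1-3\delta}$. Multiplying by $\mu(G_0^c)\le N^{-1+2\delta}$ gives $o(1)$. ∎

The competitor will also use randomisation and overrun the horizon. Definition 1 allows neither, and a constant error would destroy the small advantage we seek. The next lemma removes both defects.

Let $\ell\ge D_0^2$ be a fixed integer, let $\sqrt\Lambda\le L\le N$, and put $L_0=L-\ell$.

**Definition 4.** A *plan* is a randomised procedure of the following form. It begins by applying $\sigma$ for $\lceil\log^2L\rceil$ steps, of which it remembers only the last state. At a stopping time $\tau\ge L_0$, of finite mean under every system, it announces that exactly $\ell$ steps remain.

For $q\in B$, its *score* is its loss plus $\Lambda^{-4}\mathbb E_q(\tau-L_0)$. For $q\notin B$, its score is the cost of its first $L_0$ steps.

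**Lemma 10.** *For mature data $z$ and any plan, there is a deterministic $L$-step law $\rho'$ such that, for all $\theta\in T$,*

$$\int\mathcal L(\rho',q)\,\Pi_\theta(dq\mid z)\le\int\mathrm{score}(q)\,\Pi_\theta(dq\mid z)+C_2\ell^{-1/2}+o(1),$$

*where $C_2$ does not depend on $\ell$.*

*Proof. Meeting the horizon.* Follow the plan for $L_0$ steps, and then continue it in simulation. The simulation is *level* if it has as many steps left as the real process, and otherwise it is *behind*. Put $\iota=\ell^{-1/2}$. Until real time runs out, apply these rules.

- (a) If the simulation is behind and calls for $f\in S$, draw its outcome from $\hat p_f$. This takes no real time.
- (b) If it is behind and calls for $f\notin S$, then with probability $\iota$ *abandon* it and apply $\sigma$ to the end. Otherwise sample $f$ and pass on the outcome.
- (c) If it is level and the two states differ, make one real step with $\sigma$.
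- (d) If it is level and the states agree, *merge*: follow the plan in the real process to the end.

Let $B'$ be the set of $q\in B$ whose rows in $S$ are within $\Lambda^{-5}$ of their frequencies. Its complement has negligible posterior probability. On that complement the loss exceeds the score by at most $2D(\ell+1)$, which contributes $o(1)$ by (10).

Now fix $q\in B'$. Each sample under (b) is preceded by a chance $\iota$ of abandoning. Each step under (c) is followed by a chance at least $\iota$ of abandoning or merging. Indeed, the next simulated step either falls under (b) or reaches the real state with probability at least $1/D_0\ge\iota$. So rules (b) and (c) use expected real time at most $C/\iota$. Time therefore runs out before merging or abandoning with probability at most $C/(\iota\ell)$.

Couple the simulation with a true run of the plan that is independent of the abandonment coins. Each use of (a) breaks the coupling with probability at most $C\Lambda^{-5}$. The final $\ell$ real steps have loss at most $C\ell$. So broken couplings contribute at most

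$$C\ell\Lambda^{-5}\big(\mathbb E_q(\tau-L_0)+\ell\big)\le\Lambda^{-4}\mathbb E_q(\tau-L_0)+o(1).$$

Suppose the coupling holds. Steps of $\sigma$ cost nothing, and all other real steps also occur in the true run. After merging, the two losses are equal. If time runs out, the excess is at most $D_0+1$.

After abandoning, the excess is at most $D_0+1-c_0k$, where $k$ counts the omitted steps outside $S$. This is positive only if we abandon at one of the last $(D_0+1)/c_0$ such steps of the true run, which has probability at most $C\iota$. Together these cases contribute at most $C(\iota+1/(\iota\ell))\le C_2\ell^{-1/2}$.

*Removing the randomisation.* After the initial steps of $\sigma$, the law just built is a mixture of deterministic laws. The values of such a law, one for each starting state, are polynomials in $q$ of degree at most $L$. By Carathéodory's theorem, a mixture of at most $|X|(L+1)^d+1$ laws has the same values for all $q$. After rounding the weights, $O(\log L)$ fair bits select among them with an error $o(1)$, uniformly in $q$.

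We obtain the bits by von Neumann's device [17]. Cut the initial $\lceil\log^2L\rceil$ steps into excursions from the initial state, and group the completed excursions two by two. Two different excursions give a bit according to their lexicographic order. Exchanging them preserves the probability, the last state and the number of bits. So the bits are fair and independent, given their number and the last state.

If $D(q)\le D_0$, the excursions are independent, have geometric tails, and differ with probability at least $1/D_0$. There are then too few bits with probability at most $C\exp(-c\log^2L)$, and in that case we apply $\sigma$. The posterior probability of $D>D_0$ is at most $N^{-3}$. Values lie in $[0,L+1]$, so the total error is $o(1)$. ∎

We now come to the main comparison. Put $J=e^{\sqrt m}$.

**Proposition 3.** *There is a constant $\ell$ such that the following holds for large $N$. Let $z$ be mature, and let $\rho$ be an $L$-step law with $\sqrt\Lambda\le L\le N$. Suppose that $L\ge N/2$, or that $n_f\ge\nu_f$ for all critical $f$. Let $M$ count the uses of $e$ in the first $L-\ell$ steps of $\rho$. Then there is an $L$-step law $\rho'$ such that, for all $\theta\in T$,*

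$$\int\big(\mathcal L(\rho,q)-\mathcal L(\rho',q)\big)\,\Pi_\theta(dq\mid z)\ge\frac a6\Big(\int\mathbb E_q\min(M,J)\,\Pi_\theta(dq\mid z)-\frac12\Big).$$

*Proof.* In this proof, $\mathbb P$ and $\mathbb E$ include integration over $\Pi_\theta(\cdot\mid z)$. None of the constructions depends on $\theta$.

*The main plan.* After the initial steps of $\sigma$, proceed as follows.

1. Sample each critical pair $k_f=(\nu_f-n_f)^+$ times and store the outcomes. No outcome of $e$ is stored. Call the store *good* if it makes the data saturated. Jump to the initial state of $\rho$.
2. Imitate the first $L_0$ steps of $\rho$, as follows.
   - If $\rho$ calls for a pair with an unread stored outcome, read the next one and jump to its state.
   - If $\rho$ calls for $e$ and the store is good, invent the outcome $y$ with probability $n_{ey}/(s+n_e)$ and jump to its state. Here the counts include $z$ and all earlier invented outcomes. With the remaining probability $s/(s+n_e)$, *exit*.
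   - In all other cases, use the pair that $\rho$ calls for.
3. Announce the last $\ell$ steps and carry out those of $\rho$.

On exit, the plan follows $\xi$ until real time is at least $L_0$. It then announces the last $\ell$ steps and applies $\sigma$ in them. Every imitated step takes at least one real step, so $\tau\ge L_0$ in all cases. By Lemma 3(2), the store fails to be good with probability at most $Ce^{-cm}$.

*The true run.* We compare this plan with a true run of $\rho$ whose outcome lists begin with the stored outcomes. Let $\omega$ be its first $L_0$ steps, and let $M_f$ count the uses of $f$ in $\omega$.

Let $\Phi$ be the sum of the gaps of those steps of $\omega$ that neither use $e$ nor read the store. Let $\Psi(\omega,q)$ be the loss of the last $\ell$ steps of $\rho$ after $\omega$. Then

$$\mathbb E\,\mathcal L(\rho,q)=\mathbb E\Big[\sum_{f\text{ critical}}\min(M_f,k_f)\Delta_f+\Phi+M\Delta_e+\Psi\Big].\tag{11}$$

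In place of the first sum, the plan pays $\sum_fk_f\Delta_f$. By (10), the expected difference is at most $C\Lambda\sum_f\mathbb P(M_f<k_f)+o(1)$.

The initial steps, the jumps in step 1 and the jumps after stored outcomes number $O(\Lambda^2)$. They cost nothing on $B$, so by (10) they contribute $o(1)$ to the score, including its term in $\Lambda^{-4}$. If the store is not good, the rest of the score is at most the rest of (11).

*A good store.* Condition on a good store, and let $\mu$ be the resulting posterior. Let $\bar M$ be the mean of $M$ under $\mu$ in the true run.

Row $e$ is independent of the other rows under $\mu$. By (1), each invented outcome is at most as probable as the same outcome in the true run. Hence, given the other rows,

$$\mathbb P(\text{the plan imitates }\omega')\le\mathbb P(\text{the true run begins with }\omega')\tag{12}$$

for every initial segment $\omega'$. In particular, the plan meets at most $\bar M$ calls for $e$ on average, and it exits with probability at most $s\bar M/(\eta\Lambda)$.

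For $q\notin G$, the score after step 1 is at most $N+D+1$. This contributes $o(1)$, by Lemma 8 and (10). For $q\in G$, the remaining contributions are as follows.

- *Real steps in step 2.* Let $\Delta^-_f$ be the gaps of the process from which $e$ has been deleted. They do not depend on row $e$, and they are at most $2D_0$ on $G^-$. On $G$ they equal $\Delta_f$, because $e$ is not optimal there. Apply (12) to $\mathbf 1_{G^-}\Delta_f^-$ and sum over the steps. The contribution is at most the mean of $\Phi$ in the true run plus $2D_0N\mu(G^c)=o(1)$.

- *Step 3.* This counts only on $B$. Let $q^\circ$ be $q$ with row $e$ replaced by its frequencies $\hat p_e$ in $z$. On $B$, neither $\gamma$ nor $b_q$ depends on row $e$, so $|\Psi(\omega,q)-\Psi(\omega,q^\circ)|\le C_\ell|q_e-\hat p_e|$. The right side has mean $O(\Lambda^{-1/2})$. Apply (12) to the bounded function $\Psi(\omega,q^\circ)\mathbf 1_B(q^\circ)$, and use $\mu(B^c)=o(1)$. The contribution is at most the mean of $\Psi$ in the true run plus $o(1)$.

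- *Jumps after invented outcomes.* These cost at most $a\bar M/8$.

- *Exits.* By Lemma 9 and the choice of $\delta$, these contribute at most
$$\frac{s\bar M}{\eta\Lambda}(C_1\delta\Lambda+D_0+1)+o(1)\le\frac{a\bar M}8+o(1).$$

- *Overrun.* The time $\tau-L_0$ is at most the time spent before step 2 plus the time spent jumping in step 2. So the jumps after invented outcomes add at most $D_0\Lambda^{-4}\bar M$ to the score.

In return, the plan avoids the term $M\Delta_e$ of (11), whose mean is at least $(a/2)(\bar M-N\mu(G^c))$. The net saving is at least $a\bar M/5-o(1)$.

Now average over the store. Since $Je^{-cm}\to0$, the main plan satisfies

$$\mathbb E\,\mathrm{score}\le\mathbb E\,\mathcal L(\rho,q)-\frac a5\,\mathbb E\min(M,J)+C\Lambda\sum_{f\text{ critical}}\mathbb P(M_f<k_f)+o(1).\tag{13}$$

*Unread outcomes.* The last sum vanishes if all $k_f$ are zero, so assume $L\ge N/2$. Let $\mathcal E_f$ be the event that all of the following hold:

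- $M_f<k_f$;
- more than $c_1L_0$ steps of $\omega$ deviate from $\sigma^f$;
- the frequencies of $z$ and $\omega$ together are within $2r$ of $p$ on $I$.

By (9) and Lemma 3, $\mathbb P(M_f<k_f)$ exceeds $\mathbb P(\mathcal E_f)$ by a negligible amount.

On $\mathcal E_f$, fewer than $\nu_f$ outcomes of $f$ have been seen in $z$ and $\omega$. By Lemma 3(1), each other row in $I$ is within $\lambda_f$ of $p$ with posterior probability at least $1/2$. For row $f$, use the lower bound in Lemma 3(1) together with Lemma 7(2). This gives

$$\Pi_\theta(B_f\mid z,\omega)\ge c\,e^{-\nu_f(1+\delta/2)K_f}\ge cN^{-1+\delta/2}.$$

On $B_f$, each deviation from $\sigma^f$ has gap at least $c$. Therefore

$$\mathcal L_f:=\mathbb E[\mathcal L(\rho,q)\mathbf 1_{B_f}]\ge cN^{\delta/2}\,\mathbb P(\mathcal E_f).$$

So, in all cases, the term $C\Lambda\sum_f\mathbb P(M_f<k_f)$ in (13) is at most $\Lambda^{-3}\sum_f\mathcal L_f+o(1)$.

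*Mixing the plans.* For each critical $f$, let plan $f$ consist of the initial steps of $\sigma$ followed by the procedure of Lemma 6. We use that procedure with $p^f$, $I$ and $\lambda_f$, and with $\sigma^f$ as the law run on acceptance. By Lemma 7 and (10), its expected score is at most $\mathbb E\,\mathcal L(\rho,q)-\mathcal L_f+C\Lambda^2$.

Choose each plan $f$ with probability $\Lambda^{-3}$, and the main plan otherwise. The terms $\mathcal L_f$ then have non-positive total coefficient. So the mixture has expected score at most

$$\mathbb E\,\mathcal L(\rho,q)-\frac a6\,\mathbb E\min(M,J)+o(1).$$

Finally, apply Lemma 10 with $\ell$ so large that $C_2\ell^{-1/2}\le a/24$. ∎

## 8 The Optimal Constant

*Proof of Theorem 1.* Keep $e$, $\eta$ and the constants of Sect. 7, and let $\pi$ be maximal. Define $B_0$ and $W$ with $\lambda=r/4$. Let $\mathcal T$ be the event that all of the following hold:

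- for every $f$ and every $n\ge m$, the first $n$ outcomes of $f$ have frequencies within $r/2$ of $p_f$;
- $t_0\le m$, with $t_0$ as in the proof of Proposition 1;
- $W\le\sqrt J$;
- the conclusions of Proposition 2 hold.

By Hoeffding's inequality, the tail bound on $t_0$, Lemma 4 and Proposition 2, $\mathbb P_p(\mathcal T^c)$ is negligible. Call a use of $e$ at time $t$ *excessive* if $n_e(t)\ge\nu^+$.

*Late times.* Suppose that $\mathcal T$ holds and that an excessive use occurs at a time $t\in[t_1,N-\sqrt\Lambda]$. The data at time $t$ are mature. Also, either $N-t\ge N/2$ or all critical pairs have $n_f\ge\nu_f$. The continuation of $\pi$ has $M\ge1$ surely, so Proposition 3 improves on it by at least $a/12$ under every prior. This contradicts Lemma 1. So on $\mathcal T$ there is no excessive use at these times.

*Early times.* Mark a history $h$ before time $t_1$ if it is connected, if $\pi$ makes an excessive use of $e$ there, and if every pair with $n_f\ge m$ has frequencies within $r/2$ of $p_f$. On $\mathcal T$, all excessive uses before $t_1$ occur at marked histories.

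At a marked $h$ with continuation $\rho$, consider the following procedure.

1. Sample each $f\in I$ exactly $\lceil2m/r\rceil$ times, jumping with $\sigma_h$.
2. If all the new frequencies are within $r/2$ of $p$, sample each $f\in S$ exactly $\lceil\Lambda^{20}\rceil$ times, jumping with $\sigma$. Declare *success* if these frequencies are also within $r/2$ of $p$.
3. Jump back to the last state of $h$ with $\sigma_h$. On success, the data from $h$ and the samples together are mature, and we run the law $\rho'$ that Proposition 3 gives for these data and $\rho$. Otherwise we run $\rho$.

By Lemma 3(3), step 1, the final jump and cutting off at the horizon add at most $Cm$ to the posterior expected loss. Step 2 costs nothing on $B$. When it is reached, all rows in $I$ have at least $m$ observations and frequencies within $r$ of $p$. So (10) already holds, and the cost of step 2 is negligible.

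Given $q$, the samples are independent of a run of $\rho$. Hence Proposition 3 and Lemma 1 yield some $\theta\in T$ with

$$\int\mathbb P_q(\text{success})\ \mathbb E_q\min(M,J)\ \Pi_\theta(dq\mid h)\le Cm .$$

On $B_0$, success has probability at least $1/2$. Moreover, $M_h\le M$. So Lemma 5 applies with $H=Cm$ and $t=t_1$. On $\mathcal T$ its first alternative is excluded, because $W\le\sqrt J$. After removing a negligible event from $\mathcal T$, there are thus at most $CmW\log t_1\le C\Lambda^{3/4}W$ early excessive uses.

*Conclusion.* On $\mathcal T$ we have

$$n_e(N)\le\nu^++C\Lambda^{3/4}W+\sqrt\Lambda+2 .$$

By Proposition 1 and Hölder's inequality, $\mathbb E_p[Z\mathbf 1_{\mathcal T^c}]$ is negligible. Since $\mathbb E_pW<\infty$, it follows that

$$\mathbb E_p\big(n_e(N)/\Lambda-1/K_e\big)^+\le\eta+o(1).$$

In the other direction, Proposition 2 gives

$$\mathbb E_p\big(1/K_e-n_e(N)/\Lambda\big)^+\le\delta/K_e+o(1).$$

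Both bounds are uniform in $\pi$, and both $\eta$ and $\delta$ can be taken arbitrarily small. This proves the first claim, and (6) follows from (5). ∎

## 9 Discussion and Conclusions

Condition (3) appears in [20] as a requirement for the principle of optimality. It is also the exact condition under which maximality guarantees learning on positive systems. On regular systems it guarantees the best possible constant. To leading order, a decision maker therefore loses nothing by refusing to choose a single prior, or by choosing among the maximal laws in any way at all.

This confirms the expectation of [20] in terms of performance: on a regular system, any two maximal laws differ in expected gain by $o(\log N)$. We make no claim about the number of maximal laws, or about the cost of computing them.

Theorem 1 is asymptotic, and its proof needs very long horizons. For positive systems that are not regular, we have only the bounds of Theorem 2, and the sharp rate remains open. Systems with impossible transitions are not covered, since our argument uses that every state is reached quickly under every law.
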